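# Sorted Euclidean lengths and distances between Hutch++ and Johnson-Lindenstrauss

Claude

*Autonomous unpublished manuscript*

## Abstract

A Johnson-Lindenstrauss projection estimates the squared row lengths of a matrix $A\in\mathbb R^{n\times d}$ with total absolute error $\epsilon\|A\|_F^2$ from $O(\epsilon^{-2})$ matrix-vector queries. Sobczyk and Luisier showed that $O(\epsilon^{-1})$ queries suffice when the errors are summed with their signs. We determine how much of this improvement survives when errors cannot cancel, for worst-case inputs, constant success probability, and queries to both $A$ and $A^\top$. If each estimate must be attached to its row, none of it survives. If only the sorted list of squared lengths is required, the query complexity is
$$\Theta\Big(\min\big\{n,\ d,\ \epsilon^{-2},\ \epsilon^{-4/3}\log^{2/3}(2+n\epsilon^{4/3})\big\}\Big),$$
and two rounds of queries attain it. Non-adaptive algorithms need $\Omega(\min\{n,d,\epsilon^{-3/2}\})$ queries for the sorted list, and $O(\epsilon^{-3/2}\log n)$ suffice. Adaptivity therefore gives a polynomial advantage for the sorted list, although it is known to give none for the sum. The same exponents hold for the sorted squared distances between at least $\epsilon^{-3}$ points of sufficiently high dimension.

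## 1 Introduction

The Johnson-Lindenstrauss (JL) lemma [13] is the standard tool for estimating the row lengths of an implicit matrix $A\in\mathbb R^{n\times d}$. Such a matrix is accessed through *right queries* $v\mapsto Av$ and *left queries* $u\mapsto A^\top u$. Answers are exact, and all other computation is free. Write
$$a_i=A^\top e_i,\qquad x_i=\|a_i\|^2,\qquad F=\sum_i x_i=\|A\|_F^2 .$$
If $G\in\mathbb R^{d\times q}$ has independent centered normal entries of variance $1/q$, then the $q$ queries $AG$ give estimates $y_i=\|G^\top a_i\|^2$ with
$$\mathbb E\|y-x\|_1\le F\sqrt{2/q}.\tag{1}$$

Sobczyk and Luisier [18] combined this projection with the low-rank deflation of Hutch++ [16]. For every matrix, their estimates satisfy $|\sum_i(\tilde x_i-x_i)|\le\epsilon F$ with constant probability after $O(1/\epsilon)$ queries. They asked for lower bounds for row norm estimation and for non-adaptive algorithms.

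This guarantee controls a single number, because errors of opposite sign cancel. We will see that the stronger requirement $\|\tilde x-x\|_1\le\epsilon F$ allows no improvement over (1). Our main subject lies between these two requirements.

**Definition 1 (Sorted error).** For $x,z\in\mathbb R^n_{\ge0}$, let $D(x,z)=\|x^\downarrow-z^\downarrow\|_1$, where $\downarrow$ denotes non-increasing rearrangement. An algorithm has *sorted accuracy* $\epsilon$ if, for every $A\in\mathbb R^{n\times d}$, its output $z$ satisfies $D(x,z)\le\epsilon F$ with probability at least $2/3$. It is *non-adaptive* if it chooses all queries before seeing any answer.

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown. We write $|I|$ for the Lebesgue measure of $I\subset\mathbb R$. A Gaussian matrix has independent standard normal entries. Throughout, $n\ge2$ and $\epsilon\in(0,1/2)$.

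**Why sorted lengths?** The sorted list describes how lengths or distances are distributed in a data set. The quantity $D(x,z)/n$ is the 1-Wasserstein distance between the two empirical distributions. In particular,
$$\Big|\sum_i f(z_i)-\sum_i f(x_i)\Big|\le D(x,z)\qquad\text{for every 1-Lipschitz }f,$$
and the norm-wise guarantee of [18] is the case $f(t)=t$. Merely sorting the JL estimates does not improve their rate: for $A=I$, their expected sorted error has order $F/\sqrt q$.

**Contributions.**

1. We determine the adaptive query complexity of sorted accuracy up to a constant factor, for all $n,d,\epsilon$ (Theorem 2). In high dimension the exponent of $1/\epsilon$ is $4/3$. Algorithm 1 attains it without any low-rank approximation.
2. We determine the non-adaptive complexity up to a factor $O(\log n)$ (Theorems 3 and 4). The exponent is $3/2$.
3. We show that $O(1/\epsilon)$ queries give the sum of the $k$ largest $x_i$ to within $\epsilon F$, for all $k$ at once (Theorem 1).
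4. The upper and lower bounds for sorted accuracy transfer to the pairwise distances of at least $\epsilon^{-3}$ points. The upper bounds also transfer to leverage scores, given an approximate orthogonalizer.

> **Algorithm 1: Two-Round Sorted Length Estimation**
>
> **Input:** query access to $A$, and integers $p\ge1$, $q\ge10$.
>
> *Step 1: Project all rows.*
> 1. Query $AG$. Set $y_i=\|G^\top a_i\|^2$ and $Y=\sum_i y_i$. If $Y=0$, return $0$.
>
> *Step 2: Correct the histogram on a sample.*
>
> 2. Set $\pi_i=\min\{1,\ p(y_i/Y+1/n)\}$. Draw independent $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$.
> 3. Whenever $\xi_i=1$, query $A^\top e_i$ to obtain $x_i$.
> 4. For $t>0$, set $H(t)=\sum_i\Big[\mathbf 1\{y_i>t\}+\frac{\xi_i}{\pi_i}\big(\mathbf 1\{x_i>t\}-\mathbf 1\{y_i>t\}\big)\Big]$.
> 5. **Return** the vector $\mathrm{list}(H)$ defined in Lemma 1.

**Table 1.** Queries needed for error $\epsilon F$ when $n,d\ge\epsilon^{-2}$. A tilde hides at most a factor $O(\log n)$.

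| Target | Adaptive | Non-adaptive | Reference |
|---|---|---|---|
| Sum of the $x_i$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ | see [6, 16, 18] |
| Sorted list, in $\ell_1$ | $\tilde\Theta(\epsilon^{-4/3})$ | $\tilde\Theta(\epsilon^{-3/2})$ | Theorems 2–4 |
| Labelled list, in $\ell_1$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ | (1), Proposition 1 |

**Related work.** The Hutch# estimator of Chen, Halikias, Musco and Persson [6] estimates $F$ with an optimal $O(1/\epsilon)$ non-adaptive queries. Without left queries, even this task takes $\Omega(\epsilon^{-2})$ queries in high dimension [10]. Epperly [7] refines the row norm estimator of [18]. Lower bounds for labelled diagonal estimation are proved by Amsel et al. [1] and by Liaw et al. [14, Appendix C]. Our Proposition 1 is a close relative of these and is included for comparison. The analogous sorted problem for eigenvalues is spectral density estimation [4]. For sorted row lengths, we know of no earlier bounds beyond $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-2})$.

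Several of our tools are classical.

- Algorithm 1 uses the JL estimates as a control variate, with Horvitz-Thompson weights [11] and length-squared sampling [8].
- Bounding a Wasserstein error by an integrated standard deviation is standard [2].
- Algorithm 2 combines CountSketch [5] applied to rows [15], geometric subsampling [12], and multilevel Monte Carlo for distribution functions [9]. Its correction of each row has the same three-term form as Hutch#.
- Conditioning a Gaussian matrix on adaptive queries follows [3, 17].

**Outline.** Section 2 collects the tools. Section 3 analyzes Algorithm 1 and proves the matching lower bound. Section 4 treats non-adaptive algorithms. Sections 5 and 6 cover distances and leverage scores, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Counting functions

For $x\in\mathbb R^n_{\ge0}$ and $t>0$, let $N_x(t)=\#\{i:x_i>t\}$. Integrals without limits run over $t\in(0,\infty)$.

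**Lemma 1.** We have $D(x,z)=\int|N_x-N_z|\le\|x-z\|_1$. For a step function $H$ of bounded support, define
$$\mathrm{list}(H)_j=\big|\{t>0:H(t)\ge j-\tfrac12\}\big|,\qquad j\in[n].$$
Then $D(x,\mathrm{list}(H))\le2\int|H-N_x|$.

*Proof.* The set $\{t:N_x(t)\ge j-\frac12\}$ is the interval $(0,x_j^\downarrow)$. Summing over $j$ the measures of the symmetric differences of these intervals for $x$ and $z$ gives the identity. The first inequality follows from $\int|\mathbf 1\{x_i>t\}-\mathbf 1\{z_i>t\}|=|x_i-z_i|$.

The vector $\mathrm{list}(H)$ is non-increasing. Its $j$-th entry differs from $x^\downarrow_j$ by at most the measure of the set of $t$ for which $j-\frac12$ lies between $H(t)$ and $N_x(t)$. Since $N_x(t)$ is an integer, at most $2|H(t)-N_x(t)|$ indices $j$ have this property. ∎

### 2.2 Properties of Gaussian matrices

For $G$ as in (1) and fixed vectors $a,b$,
$$\mathbb E\big(\langle G^\top a,G^\top b\rangle-\langle a,b\rangle\big)^2=\frac{\|a\|^2\|b\|^2+\langle a,b\rangle^2}{q}\le\frac{2\|a\|^2\|b\|^2}{q}.\tag{2}$$
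If $\zeta\sim\chi_q^2/q$ and $q\ge10$, then
$$\mathbb E\big[(\zeta^2+\zeta^{-2})|\zeta-1|\big]\le\frac C{\sqrt q},\qquad \mathbb E\frac{(\zeta-1)^2}{\zeta}=\frac2{q-2},\qquad \mathbb P\big[\zeta>1+q^{-1/2}\big]\ge c.\tag{3}$$
The first bound is Cauchy-Schwarz, since $\mathbb E\zeta^{\pm4}\le C$. The identity uses $\mathbb E\zeta^{-1}=q/(q-2)$. The last probability is positive for every $q$ and has a positive limit by the central limit theorem. We also use that a standardized $\chi^2_k$ variable has fourth moment $3+12/k\le16$.

**Lemma 2 (cf. [3, 17]).** Suppose a deterministic algorithm makes $m<M$ queries to an $M\times M$ Gaussian matrix $Z$, and let $\mathcal F$ be generated by the answers. Conditionally on $\mathcal F$, the matrix $Z$ is distributed as $Z_0+PZ'Q$ with $Z'$ Gaussian. Here $Z_0,P,Q$ are $\mathcal F$-measurable, and $P,Q$ are orthogonal projectors of rank at least $M-m$.

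*Proof.* Start with $Z_0=0$ and $P=Q=I$, and use induction. A right query $v$ with $Qv=0$ reveals nothing. Otherwise, put $\bar v=Qv/\|Qv\|$ and write
$$PZ'Q=PZ'\bar v\bar v^\top+PZ'(Q-\bar v\bar v^\top).$$
The answer reveals exactly the first term, which is independent of the second. Add the first term to $Z_0$ and replace $Q$ by $Q-\bar v\bar v^\top$. Left queries are symmetric. ∎

**Lemma 3.** In the setting of Lemma 2, partition the rows $g_1,\dots,g_M$ of $Z$ into fixed groups $J_1,\dots,J_K$ of size $b$. Set
$$R_k=\frac{1}{\sqrt{2bM}}\sum_{i\in J_k}\big(\|g_i\|^2-M\big).$$
Then $\frac1K\sum_k\mathbb E\big[\mathbb E[R_k\mid\mathcal F]^2\big]\le3m/M$.

*Proof.* Let $\Pi_k$ be the coordinate projector onto $J_k$. In $\|\Pi_k(Z_0+PZ'Q)\|_F^2$, the terms that are linear and quadratic in $Z'$ are uncorrelated. The quadratic term has variance $2\operatorname{rank}(Q)\|P\Pi_kP\|_F^2$. Since $P\Pi_kP$ has rank at most $b$,
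$$\|P\Pi_kP\|_F^2\ge\operatorname{tr}(\Pi_kP)^2/b\ge2\operatorname{tr}(\Pi_kP)-b.$$
The traces sum to $\operatorname{tr}P\ge M-m$. Therefore
$$\frac1K\sum_k\operatorname{Var}(R_k\mid\mathcal F)\ge\Big(1-\frac mM\Big)\Big(1-\frac{2m}M\Big)\ge1-\frac{3m}M.$$
Each $R_k$ has mean $0$ and variance $1$, so the law of total variance gives the claim. ∎

### 2.3 Basic inequalities

A quantity that is correlated with an unpredictable variable cannot itself be predicted accurately. This lets us study counting functions under the input distribution, without conditioning them on the queries.

**Lemma 4.** For every $\rho\in(0,1]$ there is $\eta=\eta(\rho)\in(0,1)$ with the following property. Suppose
$$\mathbb ET^2\le1,\quad \mathbb ER^2=1,\quad \mathbb ER^4\le16,\quad \mathbb E[TR]\ge\rho,\quad \mathbb E\big[\mathbb E[R\mid\mathcal F]^2\big]\le\eta.$$
Then every $\mathcal F$-measurable $U$ satisfies $\mathbb P[|T-U|>\eta]\ge\eta$.

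*Proof.* Put $\beta=16/\rho^2$ and $\eta=(\rho/(8\beta))^2$. Let $T',U'$ be $T,U$ clipped to $[-\beta,\beta]$. By the Hölder and Markov inequalities,
$$|\mathbb E[(T-T')R]|\le(\mathbb ET^2)^{1/2}(\mathbb ER^4)^{1/4}\,\mathbb P[|T|>\beta]^{1/4}\le2\beta^{-1/2}=\rho/2.$$
If the conclusion fails, then
$$\rho/2\le\mathbb E[T'R]=\mathbb E\big[U'\,\mathbb E[R\mid\mathcal F]\big]+\mathbb E[(T'-U')R]\le\beta\sqrt\eta+\eta+2\beta\sqrt\eta<4\beta\sqrt\eta=\rho/2,$$
a contradiction. ∎

**Lemma 5.** Let $x\in\mathbb R^n_{\ge0}$ be random, let $F=\sum_ix_i$, and let $\eta=\eta(\rho)$. Let $I_1,\dots,I_K\subset(0,\infty)$ be disjoint bounded intervals. Let $R_1,\dots,R_K$ have mean $0$, variance $1$ and fourth moment at most $16$. Suppose there are positive numbers $\sigma_k,v$ such that

1. $\operatorname{Var}N_x(t)\le\sigma_k^2$ and $\operatorname{Cov}(N_x(t),R_k)\ge\rho\sigma_k$ for all $k$ and all $t\in I_k$;
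2. $\sigma_k|I_k|\ge v$ for all $k$;
3. $\frac1K\sum_k\mathbb E\big[\mathbb E[R_k\mid\mathcal F]^2\big]\le\eta/2$.

If an $\mathcal F$-measurable $z$ satisfies
$$\mathbb P[D(x,z)\le3\epsilon F]>1-\eta/8,\tag{4}$$
then $\epsilon\ge\eta^3Kv/(96\,\mathbb EF)$.

*Proof.* At least half of the terms in condition 3 are at most $\eta$. For these $k$ and for $t\in I_k$, apply Lemma 4 to
$$T=\frac{N_x(t)-\mathbb EN_x(t)}{\sigma_k},\qquad U=\frac{N_z(t)-\mathbb EN_x(t)}{\sigma_k}.$$
It follows that
$$\Gamma=\frac1K\sum_k\frac{\big|\{t\in I_k:|N_x(t)-N_z(t)|>\eta\sigma_k\}\big|}{|I_k|}$$
has mean at least $\eta/2$. Since $0\le\Gamma\le1$, we get $\mathbb P[\Gamma\ge\eta/4]\ge\eta/4$. Also, $F\le8\,\mathbb EF/\eta$ with probability at least $1-\eta/8$. These two events and the event in (4) have a common point. At that point, Lemma 1 gives
$$\eta^2Kv/4\le\eta Kv\,\Gamma\le D(x,z)\le24\epsilon\,\mathbb EF/\eta.\qquad∎$$

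**Amplification.** An algorithm with sorted accuracy $\epsilon$ can be made to satisfy (4). Run it $O(\log(1/\eta))$ times, and return the output that centers the smallest $D$-ball containing a majority of the outputs. If a majority are within $\epsilon F$ of $x$, this ball has radius at most $2\epsilon F$ and contains one of them. Its center is then within $3\epsilon F$ of $x$. For a given input distribution, we can fix the random seed by averaging.

This step preserves non-adaptivity and works for any pseudometric. Since $\rho$ will be an absolute constant, it multiplies the number of queries by a constant. In the lower bounds we therefore assume a deterministic algorithm that satisfies (4).

## 3 Analysis of Algorithm 1

Zero rows contribute nothing to the error. For the other rows, write $y_i=\zeta_ix_i$, where $\zeta_i\sim\chi_q^2/q$. The $\zeta_i$ need not be independent. The error of the histogram is
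$$H(t)-N_x(t)=\sum_i\Big(\frac{\xi_i}{\pi_i}-1\Big)\big(\mathbf 1\{x_i>t\}-\mathbf 1\{y_i>t\}\big).\tag{5}$$

**Lemma 6.** With $\Lambda=1+\log(1+n/p)$, the output $z$ of Algorithm 1 satisfies
$$\mathbb E\,D(x,z)\le C\,\Lambda^{1/2}p^{-1/2}q^{-1/4}F.$$

*Proof.* Condition on $G$. The terms of (5) are independent and centered, so their sum has variance at most
$$V(t)=\sum_{i:\pi_i<1}\pi_i^{-1}\,\mathbf 1\{t\text{ lies between }x_i\text{ and }y_i\}.$$
Put $\psi(t)=Y/n+t+pt^2/Y$. Splitting the integral at $Y/p$ gives $\int1/\psi\le\Lambda$.

If $\pi_i<1$, then $\pi_i=(p/Y)(y_i+Y/n)$ and $y_i<Y/p$. Any $t$ between $x_i$ and $y_i$ is at most $y_i\max\{1,\zeta_i^{-1}\}$. For such $t$,
$$\psi(t)\le2(\zeta_i^2+\zeta_i^{-2})(y_i+Y/n).$$
Hence $\int\psi V\le2YS/p$, where $S=\sum_ix_i(\zeta_i^2+\zeta_i^{-2})|\zeta_i-1|$. By Cauchy-Schwarz,
$$\mathbb E\Big[\int|H-N_x|\ \Big|\ G\Big]\le\int\sqrt V\le\sqrt{2\Lambda YS/p}.$$
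Finally, (3) gives $\mathbb E\sqrt{YS}\le\sqrt{\mathbb EY\,\mathbb ES}\le CFq^{-1/4}$. Apply Lemma 1. ∎

**Discussion.** Informally, JL moves each squared length by a relative amount $q^{-1/2}$. On a fixed scale, about that fraction of the rows crosses a typical threshold. The sample only has to estimate these crossings, which reduces the usual sampling error $p^{-1/2}$ by the factor $q^{-1/4}$.

### 3.1 Bounds for partial sums

The same queries extend the $O(1/\epsilon)$ rate of [18] from the full sum to every partial sum.

**Theorem 1.** With $H$ as in Algorithm 1, put $\tilde S_k=\min_{t\ge0}\big(kt+\int_t^\infty H\big)$. Then
$$\mathbb E\max_{k\in[n]}\Big|\tilde S_k-\sum_{j\le k}x_j^\downarrow\Big|\le\frac{4F}{\sqrt{pq}}.$$

*Proof.* We have $\sum_{j\le k}x_j^\downarrow=\min_{t\ge0}\big(kt+\int_t^\infty N_x\big)$. It therefore suffices to bound $\sup_t|\int_t^\infty(H-N_x)|$. By (5),
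$$\int_t^\infty(H-N_x)=\int_0^1\sum_i\Big(\frac{\xi_i}{\pi_i}-1\Big)(x_i-y_i)\,\mathbf 1\{y_i+u(x_i-y_i)>t\}\,du.$$
Fix $G$ and $u$. As $t$ decreases, the integrand runs through partial sums of independent centered variables in a fixed order. By Doob's $L^2$ inequality, the expected maximum of their absolute values is at most
$$2\Big(\sum_{i:\pi_i<1}\frac{(x_i-y_i)^2}{\pi_i}\Big)^{1/2}\le2\Big(\frac Yp\sum_ix_i\frac{(\zeta_i-1)^2}{\zeta_i}\Big)^{1/2}.$$
By Cauchy-Schwarz and (3), the right side has mean at most $2F\sqrt{2/(p(q-2))}\le 4F/\sqrt{pq}$. ∎

### 3.2 Complexity

Algorithm 1 makes $q$ right queries in its first round. In its second round it makes at most $2p$ left queries in expectation. Aborting when more than $12p$ rows are selected gives a worst-case bound and adds at most $1/6$ to the failure probability. The remaining work takes $O((n+d)q+dp+n\log n)$ operations.

### 3.3 Limitations of adaptive algorithms

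We now show that Lemma 6 is sharp for $p=q$, including its logarithm, until (1) becomes the better bound. The hard matrix has groups of Gaussian rows whose scales differ by about the resolution of JL. Short rows are repeated so that all groups have comparable weight.

**Lemma 7.** Let $m\ge1$ and $n,d\ge Cm$. If an algorithm has sorted accuracy $\epsilon$ with $m$ queries, then
$$\epsilon\ge c\min\big\{m^{-1/2},\ m^{-3/4}\sqrt{\log(n/m)}\big\}.$$

*Proof.* **The instance.** Let $M\ge16$ be a power of two with $n\ge3M$ and $d\ge M$, to be chosen below. Put $\tau=M^{-1/2}$. Let $K$ be the largest power of two not exceeding
$$\min\big\{M,\ \tfrac12\sqrt M\log(n/M)\big\},$$
and let $b=M/K$. Take $Z$, $J_k$ and $R_k$ as in Lemma 3. For $k\in[K]$, set
$$\lambda_k=e^{-2\tau k},\qquad\mu_k=\lfloor1/\lambda_k\rfloor,\qquad\text{so that}\quad\tfrac12\le\mu_k\lambda_k\le1.$$
For each $k$ and each $i\in J_k$, include $\mu_k$ copies of the row $\sqrt{\lambda_k}\,g_i$ in $A$. This uses at most $Me^{2\tau K}\le n$ rows. Pad with zeros to size $n\times d$. A query to $A$ can be simulated by one query to $Z$, and $\mathbb EF\le M^2$.

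The intervals $I_k=[\lambda_kM,\ \lambda_kM(1+\tau)]$ are disjoint. Fix $t\in I_k$. Then
$$N_x(t)=\sum_{j=1}^K\mu_j\sum_{i\in J_j}\mathbf 1\{\lambda_j\|g_i\|^2>t\}$$
is a sum of independent terms. Below, $\zeta\sim\chi^2_M/M$.

**Covariance.** Only group $k$ contributes. Since $1\le t/(\lambda_kM)\le1+\tau$, (3) gives
$$\operatorname{Cov}(N_x(t),R_k)=\frac{\mu_kbM}{\sqrt{2bM}}\,\mathbb E\Big[(\zeta-1)\mathbf 1\Big\{\zeta>\frac t{\lambda_kM}\Big\}\Big]\ge\mu_k\sqrt{b/2}\ \mathbb P[\zeta>1+\tau]\ge c\mu_k\sqrt b.$$

**Variance.** The variance of an indicator is at most the probability of either of its values. Let $r\ge1$, and consider a row with $\|g_i\|^2=M\zeta$.

- In group $k+r$, the indicator equals $1$ only if $\zeta>e^{2\tau r}$. In that case $\mu_{k+r}\le2e^{2\tau r}\mu_k\le2\zeta\mu_k$.
- In group $k-r$, the indicator equals $0$ only if $\zeta\le(1+\tau)e^{-2\tau r}\le e^{-\tau r}$. Here $\mu_{k-r}\le\mu_k$.

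For a given $\zeta$, at most $|\log\zeta|/\tau$ values of $r$ satisfy either condition. Using $|\log\zeta|\le|\zeta-1|\max\{1,\zeta^{-1}\}$ and (3), we obtain
$$\operatorname{Var}N_x(t)\le b\mu_k^2\Big(1+\frac4\tau\,\mathbb E\big[\max\{1,\zeta\}^2|\log\zeta|\big]\Big)\le C_0^2\,b\mu_k^2$$
for an absolute constant $C_0\ge2$.

**Conclusion.** Conditions 1 and 2 of Lemma 5 hold with $\sigma_k=C_0\mu_k\sqrt b$, with $v=\sqrt{bM}$, and with an absolute constant $\rho$. Now choose $M$ to be the least power of two that is at least $\max\{16,6m/\eta\}$. Lemma 3 gives condition 3. Therefore
$$\epsilon\ge c\,\frac{K\sqrt{bM}}{M^2}=c\,\frac{\sqrt K}M.$$
We have $M=\Theta(m)$. If the constant in $n\ge Cm$ is large enough, then $\log(n/M)\ge\frac12\log(n/m)$. Substituting the value of $K$ finishes the proof. ∎

**Theorem 2.** For all $n\ge2$, $d\ge1$ and $\epsilon\in(0,1/2)$, the least number of queries that achieves sorted accuracy $\epsilon$ is
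$$\Theta\Big(\min\big\{n,\ d,\ \epsilon^{-2},\ \epsilon^{-4/3}\log^{2/3}(2+n\epsilon^{4/3})\big\}\Big).$$
The upper bound uses at most two rounds.

*Proof.* Put $\nu=n\epsilon^{4/3}$. Reading all of $A$ takes $\min\{n,d\}$ queries, and (1) gives the bound $O(\epsilon^{-2})$. For the last term, take $p=q=\lceil C\epsilon^{-4/3}\log^{2/3}(2+\nu)\rceil$. Then $\Lambda\le3\log(2+\nu)$. For large $C$, Lemma 6 gives expected error at most $\epsilon F/6$. Markov's inequality and Section 3.2 complete the upper bound.

For the lower bound, suppose $m$ queries suffice. Then $m\ge1$, since no output is valid both for $A=0$ and for some $A\ne0$. By Lemma 7, either $m\ge c\min\{n,d,\epsilon^{-2}\}$, or the number $\omega=m\epsilon^{4/3}$ satisfies
$$\omega\ge c\log^{2/3}(\nu/\omega)\qquad\text{and}\qquad\nu/\omega=n/m\ge e.$$
Consider the second case. If $\omega\ge\sqrt\nu$, then $\omega\ge\max\{c,\sqrt\nu\}$. Otherwise $\nu/\omega\ge\max\{e,\sqrt\nu\}$. Either way, $\omega\ge c\log^{2/3}(2+\nu)$. ∎

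The improvement over JL disappears if the row labels must be kept.

**Proposition 1.** Returning $z$ with $\|z-x\|_1\le\epsilon F$, with probability at least $2/3$ for every $A$, takes $\Theta(\min\{n,d,\epsilon^{-2}\})$ queries.

*Proof.* The upper bound follows from (1), or from reading $A$. For the lower bound, suppose $m$ queries suffice and $n,d\ge Cm$. Let $\eta=\eta(1)$ and $M=\lceil6m/\eta\rceil$. Take $A$ to be an $M\times M$ Gaussian matrix padded with zeros.

Apply Lemma 3 with $b=1$ and Lemma 4 with $T=R=R_i$. At least half of the indices $i\in[M]$ satisfy $\mathbb P[|z_i-x_i|>\eta\sqrt{2M}]\ge\eta$. Now repeat the proof of Lemma 5, with $\Gamma$ equal to the fraction of indices that have such an error. Here $K=M$, $v=\sqrt{2M}$ and $\mathbb EF=M^2$, so $\epsilon\ge c/\sqrt m$. ∎

## 4 Non-adaptive estimation

Algorithm 1 uses its first round to decide which rows to read. Algorithm 2 instead hashes the rows into buckets at several sampling rates. Lower rates recover fewer rows, with less interference from the others. A telescoping sum combines the rates.

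> **Algorithm 2: Non-Adaptive Sorted Length Estimation**
>
> **Input:** query access to $A$, and $\epsilon$. Set $L=\lceil\log_2n\rceil$, $p=\lceil\epsilon^{-3/2}\rceil$, $q=Lp$ and $\gamma=1/(\epsilon^2q)$.
>
> *Step 1: Make all queries, using independent randomness.*
> 1. From a JL sketch with $O(\log n)$ columns, compute weights $w_i$ such that, with probability at least $9/10$, $x_i\le w_i\le2x_i$ for all $i$.
> 2. Query $AG$. Define $\Delta(a)=\|a\|^2-\|G^\top a\|^2$.
> 3. For every $i$, draw a uniform bucket $h(i)\in[p]$, sign $s_i\in\{\pm1\}$ and number $u_i\in[0,1]$. For $0\le\ell\le L$ and $\beta\in[p]$, use one left query to obtain
> $$b_{\ell,\beta}=\sum_{j:\ h(j)=\beta,\ u_j\le2^{-\ell}}s_ja_j.$$
>
> *Step 2: Combine the levels.*
>
> 4. Set $W=\sum_iw_i$. If $W=0$, return $0$. Set $\phi_\ell=W/(2^\ell p)$ and $\mathcal A_\ell=\{i:\phi_\ell\le w_i\le\gamma\phi_\ell\}$.
> 5. Whenever $u_i\le2^{-\ell}$, let $y_{i\ell}$ be the point of $[0,w_i]$ nearest to
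> $$\|G^\top a_i\|^2+\mathbf 1\{\phi_\ell\le w_i\}\,\Delta(b_{\ell,h(i)}).$$
> 6. Set $X_{i\ell}(t)=2^\ell\,\mathbf 1\{u_i\le2^{-\ell}\}\big(\mathbf 1\{y_{i\ell}>t\}-\mathbf 1\{y_{i,\ell-1}>t\}\big)$ and
> $$H(t)=\sum_i\mathbf 1\{y_{i0}>t\}+\sum_{\ell=1}^L\sum_{i\in\mathcal A_\ell}X_{i\ell}(t).$$
> 7. **Return** $\mathrm{list}(H)$.

### 4.1 Approximation bounds

**Theorem 3.** After $\epsilon$ is rescaled by a constant, Algorithm 2 has sorted accuracy $\epsilon$. It makes $O(\epsilon^{-3/2}\log n)$ non-adaptive queries.

*Proof.* No query depends on an answer, and there are $O(\log n)+q+(L+1)p$ of them. Assume $A\neq0$, and condition on weights satisfying line 1, so that $F\le W\le2F$. By Lemma 1 and Markov's inequality, it suffices to prove $\mathbb E\int|H-N_x|\le C\epsilon W$.

**One row.** Fix $i$. For $j\ne i$, let $\chi_{j\ell}=\mathbf 1\{h(j)=h(i),\ u_j\le2^{-\ell}\}$. Put
$$\nu_{i\ell}=s_i\sum_{j\ne i}\chi_{j\ell}s_ja_j,\qquad\omega_{i\ell}=\sum_{j\ne i}\chi_{j\ell}x_j.$$
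Then $\mathbb E[\|\nu_{i\ell}\|^2\mid h,u]=\omega_{i\ell}$ and $\mathbb E\omega_{i\ell}\le\phi_\ell$.

In line 5 we have $\Delta(b_{\ell,h(i)})=\Delta(a_i+\nu_{i\ell})$. Use the latter expression to define $y_{i\ell}$ also when $u_i>2^{-\ell}$. With this convention, $y_{i\ell}$ does not depend on $u_i$. We claim that for all $i,\ell$,
$$\mathbb E\big[|y_{i\ell}-x_i|\ \big|\ h,u\big]\le3\sqrt{w_i\phi_\ell/q}\,\big(1+\omega_{i\ell}/\phi_\ell\big).\tag{6}$$

Clipping to $[0,w_i]$ can only reduce the error. If $\phi_\ell>w_i$, then (2) bounds the left side of (6) by $w_i\sqrt{2/q}$, which is enough. If $\phi_\ell\le w_i$, the error before clipping is
$$\Delta(a_i+\nu_{i\ell})-\Delta(a_i)=\langle\nu_{i\ell},2a_i+\nu_{i\ell}\rangle-\langle G^\top\nu_{i\ell},G^\top(2a_i+\nu_{i\ell})\rangle.$$
By (2), the left side of (6) is then at most $\sqrt{2/q}\,(2\sqrt{w_i\omega_{i\ell}}+\omega_{i\ell})$. Each of the two terms in parentheses is at most $\sqrt{w_i\phi_\ell}\,(1+\omega_{i\ell}/\phi_\ell)$. This proves (6).

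**Bias.** Let $\mathcal G$ be generated by $G,h,s$. Let $\ell_i$ be the largest $\ell\in\{0,\dots,L\}$ with $w_i\le\gamma\phi_\ell$, or $0$ if there is none. Since $X_{i\ell}=0$ whenever $\phi_\ell>w_i$, the correction contributed by row $i$ is $\sum_{\ell=1}^{\ell_i}X_{i\ell}$. Averaging over $u_i$ makes this sum telescope, so
$$\mathbb E[H(t)\mid\mathcal G]=\sum_i\mathbb P[y_{i\ell_i}>t\mid\mathcal G].$$
By (6),
$$\mathbb E\int\big|\mathbb E[H\mid\mathcal G]-N_x\big|\le\sum_i\mathbb E|y_{i\ell_i}-x_i|\le6\sum_i\sqrt{w_i\phi_{\ell_i}/q}.$$
If $\ell_i<L$, then $\phi_{\ell_i}<2w_i/\gamma$, and the summand is at most $\sqrt2\,\epsilon w_i$. By Cauchy-Schwarz, the summands with $\ell_i=L$ total at most
$$\sqrt{nW\phi_L/q}\le W/\sqrt{pq}\le\epsilon W.$$
The bias is therefore at most $C\epsilon W$.

**Fluctuation.** Fix $\ell\ge1$. Given $\mathcal G$, the contributions of different buckets are independent, because they depend on disjoint sets of the $u_j$. For $i\in\mathcal A_\ell$, let $\kappa_{i\ell}=\sum_{j\in\mathcal A_\ell\setminus\{i\}}\chi_{j\ell}$ count the other sampled rows of $\mathcal A_\ell$ in its bucket. Cauchy-Schwarz within each bucket gives
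$$\mathbb E\operatorname{Var}\Big(\sum_{i\in\mathcal A_\ell}X_{i\ell}(t)\ \Big|\ \mathcal G\Big)\le V_\ell(t):=\sum_{i\in\mathcal A_\ell}\mathbb E\big[(1+\kappa_{i\ell})X_{i\ell}(t)^2\big].$$

The set $\mathcal A_\ell$ has at most $W/\phi_\ell=2^\ell p$ elements, so $\mathbb E\kappa_{i\ell}\le1$. Indicators $\chi$ belonging to different $j$ are independent. Hence, for $k\in\{\ell-1,\ell\}$,
$$\mathbb E[\kappa_{i\ell}\omega_{ik}]\le\mathbb E\kappa_{i\ell}\,\mathbb E\omega_{ik}+\mathbb E\omega_{ik}\le2\phi_k.$$
Together with (6), this yields
$$\int\mathbb E\big[(1+\kappa_{i\ell})X_{i\ell}^2\big]=2^\ell\,\mathbb E\big[(1+\kappa_{i\ell})|y_{i\ell}-y_{i,\ell-1}|\big]\le C2^\ell\sqrt{\frac{w_i\phi_\ell}q}=\frac{CW}{p\sqrt q}\sqrt{\frac{w_i}{\phi_\ell}}.$$

For $i\in\mathcal A_\ell$, the function $X_{i\ell}$ is supported on $t\le w_i\le\gamma\phi_\ell$. Cauchy-Schwarz with weight $t^{3/4}$ gives
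$$\Big(\int\sqrt{V_\ell}\Big)^2\le4(\gamma\phi_\ell)^{1/4}\int t^{3/4}V_\ell\le\frac{C\gamma^{1/4}W}{p\sqrt q}\sum_{i\in\mathcal A_\ell}w_i\Big(\frac{w_i}{\phi_\ell}\Big)^{1/4}.$$
For fixed $i$, the ratio $w_i/\phi_\ell$ doubles with $\ell$, and it is at most $\gamma$ when $i\in\mathcal A_\ell$. Its fourth roots over these levels therefore sum to at most $C\gamma^{1/4}$. A last application of Cauchy-Schwarz, over $\ell$, gives
$$\Big(\mathbb E\int\big|H-\mathbb E[H\mid\mathcal G]\big|\Big)^2\le L\sum_{\ell=1}^L\Big(\int\sqrt{V_\ell}\Big)^2\le\frac{CL\sqrt\gamma\,W^2}{p\sqrt q}=\frac{CW^2}{\epsilon p^2}\le C\epsilon^2W^2.\qquad∎$$

### 4.2 Limitations of non-adaptive algorithms

The hard matrix is Gaussian with a few large entries in random positions. A second round could read the affected rows, but queries fixed in advance reveal little about the noise in these entries.

**Theorem 4.** A non-adaptive algorithm with sorted accuracy $\epsilon$ makes $\Omega(\min\{n,d,\epsilon^{-3/2}\})$ queries.

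*Proof.* It suffices to show that $m$ queries force $\epsilon\ge cm^{-2/3}$ when $n,d\ge Cm$.

**The instance.** Let $\rho=1/64$ and $\eta=\eta(\rho)$. Let $M$ be the least power of $8$ that is at least $\max\{8^5,4m/\eta\}$, and put $K=M^{2/3}$. Independently, draw an $M\times M$ Gaussian matrix $Z$, a uniform column index $j\in[M]$, and a uniform sequence of distinct row indices $i_1,\dots,i_K\in[M]$. Take
$$A=Z+\sum_{k=1}^K\alpha_ke_{i_k}e_j^\top,\qquad\alpha_k=\sqrt{K^2+2kK},$$
padded with zeros. Then $\mathbb EF\le M^2+3K^3=4M^2$. Set $R_k=Z_{i_kj}$.

Restrict the queries to their first $M$ coordinates. Let $P$ and $Q$ project onto the orthogonal complements of the left and right queries, respectively. These projectors are fixed. Let $\mathcal F$ be generated by $Z-PZQ$ and the indices, so that it determines all answers. The matrix $PZQ$ is independent of $\mathcal F$, and so
$$\mathbb E\operatorname{Var}(R_k\mid\mathcal F)=\mathbb E[P_{i_ki_k}Q_{jj}]\ge(1-m/M)^2\ge1-\eta/2.$$
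This gives condition 3 of Lemma 5.

The joint law of $N_x$ and the $R_k$ does not depend on the indices, so we now regard the indices as fixed. The rows are then independent. We have
$$x_{i_k}=t_k+2\alpha_kR_k+(\|g_{i_k}\|^2-M),\qquad t_k=M+K^2+2kK.$$
Thus $x_{i_k}$ has mean $t_k$ and variance $4\alpha_k^2+2M\le14K^2$. The intervals $I_k=[t_k,t_k+K]$ are disjoint. Fix $t\in I_k$.

**Variance.** For $l\ne k$ we have $|t-t_l|\ge K|l-k|$. By Chebyshev's inequality, $\operatorname{Var}\mathbf 1\{x_{i_l}>t\}\le14/(l-k)^2$. Each unmodified row has $x_i>t$ with probability at most $2M/K^4$. Hence
$$\operatorname{Var}N_x(t)\le1+14\pi^2/3+2M^2/K^4\le64.$$

**Covariance.** Put $\theta=t-t_k-(\|g_{i_k}\|^2-M)$. Changing the sign of $R_k$ preserves both $\theta$ and the law of $Z$. Therefore
$$\operatorname{Cov}(N_x(t),R_k)=\mathbb E\big[R_k\mathbf 1\{2\alpha_kR_k>\theta\}\big]\ge\tfrac12\,\mathbb E\big[|R_k|\,\mathbf 1\{|\theta|<2\alpha_k|R_k|\}\big].$$
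The last event holds whenever $|R_k|>1$ and $\big|\|g_{i_k}\|^2-M\big|\le K$. These two conditions hold together with probability at least $0.317-2M^{-1/3}\ge1/4$. The covariance is thus at least $1/8$.

**Conclusion.** Lemma 5 applies with $\sigma_k=8$ and $v=8K$. It gives $\epsilon\ge cK^2/M^2\ge cm^{-2/3}$. ∎

**Discussion.** For $n=d=\lceil\epsilon^{-2}\rceil$, two rounds take $\Theta(\epsilon^{-4/3}\log^{2/3}(1/\epsilon))$ queries, and further rounds save at most a constant factor. A single round takes $\Omega(\epsilon^{-3/2})$ queries.

## 5 Euclidean distances

Let the rows of $A$ be $r$ data points, and let $B$ be the edge incidence matrix of the complete graph on them. As in [18], the pairwise distances are the row lengths of $BA$. Sorted accuracy for distances means sorted accuracy for $BA$, with queries made to $A$.

**Corollary 1.** Let $\epsilon<1/16$ and $r\ge\epsilon^{-3}$. Sorted accuracy $\epsilon$ for the squared pairwise distances of $r$ points in $\mathbb R^d$ takes
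$$\Theta\big(\min\{d,\ \epsilon^{-2},\ \epsilon^{-4/3}\log^{2/3}r\}\big)$$
adaptive queries. The non-adaptive complexity is $\Omega(\min\{d,\epsilon^{-3/2}\})$ and $O(\epsilon^{-3/2}\log r)$.

*Proof.* A query to $BA$ costs one query to $A$, so Theorems 2 and 3 give the upper bounds.

For the lower bounds, put $n=\lfloor\epsilon r\rfloor$. Take an $n\times d$ matrix whose squared row lengths $x$ have sum $F$, and append $r-n$ zero rows. The squared distances consist of zeros, $r-n$ copies of each $x_i$, and the squared distances among the original rows. The last group has sum at most $nF$, so the total is at most $rF$.

A successful output $z$ for the distances therefore satisfies
$$\int\Big|\frac{N_z}{r-n}-N_x\Big|\le\frac{(\epsilon r+n)F}{r-n}\le4\epsilon F.$$
Lemma 1 turns it into a solution of the row length problem with accuracy $8\epsilon$. Now apply Theorems 2 and 4, using $n\ge\epsilon^{-2}/2$ and $n\epsilon^{4/3}\ge r^{2/9}/2$. ∎

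## 6 Statistical leverage scores

Let $A$ have full column rank and leverage scores $\theta_i=a_i^\top(A^\top A)^{-1}a_i$. As in [18], suppose a subspace embedding has supplied a matrix $R\in\mathbb R^{d\times d}$ with
$$(1-\epsilon_1)A^\top A\preceq R^\top R\preceq(1+\epsilon_1)A^\top A,\qquad\epsilon_1\le1/2.$$

**Corollary 2.** Given $R$, the query budgets of Theorems 2 and 3 suffice to return $z$ with $D(\theta,z)\le2(\epsilon_1+\epsilon)d$, with probability at least $2/3$.

*Proof.* Run the algorithms on $AR^{-1}$. Its squared row lengths satisfy $|x_i-\theta_i|\le2\epsilon_1\theta_i$. Since $\sum_i\theta_i=d$, we get $D(\theta,x)\le2\epsilon_1d$ and $\sum_ix_i\le2d$. The triangle inequality finishes the proof. ∎

## 7 Conclusion

The $O(1/\epsilon)$ rate of Sobczyk and Luisier extends from the sum of the squared row lengths to all partial sums of their sorted list. It does not extend to the list itself. In high dimension, the optimal exponent for the sorted list is $4/3$ with adaptive queries and $3/2$ without them. For the labelled list it is $2$.

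Two questions remain open. The non-adaptive upper and lower bounds differ by a factor of up to $O(\log n)$. Also, our hard matrices do not have orthonormal columns, so we have not proved a lower bound to match Corollary 2.
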